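# Sequential Voting on a Confirmation Network: A Tight Bound for Approval and a Linear Gap for Plurality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents elects one of its members by an open sequential ballot. Each agent ranks himself first, the agents he confirms second, and all others last. Voters are fully informed and truth-biased, and ties are broken by the voting order. We compare the popularity of a subgame perfect winner with the highest popularity in the group, ignoring the winner's own confirmations.

Babichenko, Dean and Tennenholtz placed the worst-case ratio of approval voting between $3/2$ and $2$. We prove that it is exactly $2$, even in the best equilibrium. For plurality voting they asked whether the best equilibrium can lose a constant factor when popularities are large. We show that it can, by constructing networks with a unique equilibrium winner and a ratio tending to $5/4$. The exact plurality constant, which lies between $5/4$ and $2$, remains open. Finally, if each of $n$ agents may vote for at most $k$ others and $k/n\to\alpha\in[0,1)$, the worst-case ratio of the worst equilibrium tends to $2+1/\alpha$.

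## 1 Introduction

A department must choose a head from among its members. Everyone wants the job, and everyone has a list of colleagues whom he would accept instead. These lists form a directed graph, the *confirmation network*, which is common knowledge. The members announce their ballots one after another. How much less popular than the most popular member can the winner be?

Under approval voting one might expect a voter to lose nothing by naming everyone he confirms. The following example shows why this fails.

**Example 1.** Five members vote by approval in the order #1, …, #5, and ties go to the lower number. Member #1 confirms #2 and #4. Member #2 confirms #3 and #4. Member #3 confirms #4, member #5 confirms #3, and #4 confirms nobody.

Suppose that #1 votes for both #2 and #4. Then #2 can no longer win, and he votes truthfully. Now #3 abstains and beats #4 on the tie-break, which is a bad outcome for #1.

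So #1 votes for #2 alone. Member #2 then abstains and wins with one vote, although #4 is confirmed by two members besides #2.

We will see that this loss of a factor of two persists at every scale.

### 1.1 Related work

The model is due to Babichenko, Dean and Tennenholtz [2]. For approval voting, their Theorem 8 bounds the asymptotic ratio by $3/2$ from below and by $2$ from above. For plurality voting, their Theorem 7 bounds the ratio of the best equilibrium by $2$ and gives equilibria with arbitrarily large ratio. Their lower bound for the best plurality equilibrium is an additive gap of order $\sqrt{\Delta}$, where $\Delta$ is the maximum popularity (Proposition 6). They also sketch why the worst equilibrium of $k$-approval has an unbounded ratio when $k=o(n)$. We know of no later improvement of these bounds.

Sequential elections with disjoint sets of voters and candidates were analysed by Desmedt and Elkind [4], by Xia and Conitzer [9], and in [3]. Elkind [6] recently proved that deciding the equilibrium winner is PSPACE-complete in a plurality model with restricted ballots. Selection from a network is also the subject of impartial mechanisms [1, 7, 8], under which no agent can influence his own selection.

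### 1.2 Our contribution

We close the gap for approval voting, which answers Question 11 of [2]. We give a plurality lower bound with an additive gap linear in $\Delta$, which answers Questions 9 and 10. We also locate the ballot size at which the worst equilibrium becomes bounded, the subject of Question 12.

Several of our tools come from [2]: potentials, the truthfulness of disappointed voters, padding with single-minded voters, nested confirmation sets, and threats by candidates who win through abstaining. The main new ingredient is a construction for plurality that lets a threatening candidate win only after the current leader has been abandoned.

### 1.3 The model

Let $G=(A,E)$ be a directed graph without loops on $n$ ordered agents. An edge $(x,y)$ means that $x$ *confirms* $y$. The agents vote openly in the given order. Under *$k$-approval*, a ballot is a set of at most $k$ other agents, possibly empty. *Plurality* is the case $k=1$, and *approval* is the case $k=n-1$. The agent with the most votes wins, and ties go to the earliest agent.

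A voter receives utility $1$ if he wins, $1/2$ if he confirms the winner, and $0$ otherwise. As in [2], which follows [5], voters are truth-biased. A voter gains $\epsilon^2$ for each confirmed agent on his ballot and loses $\epsilon$ for each other agent on it, where $0<\epsilon<1/(2n)$. This bonus never outweighs a difference in outcome utility. A ballot is *truthful* if it maximizes the bonus, that is, if it names as many confirmed agents as possible and nobody else.

The solution concept is pure subgame perfect equilibrium (SPE).

### 1.4 Definitions and notations

The *popularity* $d(a)$ of an agent is his in-degree, and $\Delta_{in}$ denotes the maximum in-degree. Let $W$ be the set of agents who win in some SPE. For $w\in W$, let $G_{-E_w}$ be $G$ without the out-edges of $w$, and put
$$\mathcal D(w)=\Delta_{in}(G_{-E_w})-d(w),\qquad \mathcal R(w)=\frac{\Delta_{in}(G_{-E_w})}{d(w)},$$
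with $0/0=1$. Write $\underline{\mathcal R}(G)$ and $\overline{\mathcal R}(G)$ for the minimum and the maximum of $\mathcal R$ on $W$. Let $\mathcal G_D$ be the class of networks in which $\mathcal D(w)\ge D$ for all $w\in W$. The asymptotic ratios of [2] are
$$\underline{\mathcal R}=\lim_{D\to\infty}\sup_{G\in\mathcal G_D}\underline{\mathcal R}(G),\qquad \overline{\mathcal R}=\lim_{D\to\infty}\sup_{G\in\mathcal G_D}\overline{\mathcal R}(G).$$

The following terms refer to a given history of ballots.

- The *potential* $\rho(a)$ is the number of votes $a$ has received plus the number of his confirmers who have not yet voted.
- Agent $a$ is *above* $b$ if $\rho(a)>\rho(b)$, or if their potentials are equal and $a$ precedes $b$.
- An agent is *settled* if all his remaining confirmers have out-degree one.
- An agent *can win* if some SPE of the subgame elects him. He *surely wins* if every SPE of the subgame does.

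A *filler* of $a$ is an agent of popularity zero who confirms only $a$. In Section 4 we also let two designated voters confirm the fillers. Fillers always vote last, and they cannot win at any history we analyse.

Part (a) of the next observation is Observation 3 of [2], applied to subgames.

**Observation 2.** *Consider the path of an SPE of any subgame, with winner $\omega$. The following hold along the path.*

*(a) Every voter other than $\omega$ who does not confirm $\omega$ is truthful. Hence $\rho(\omega)$ never increases.*

*(b) If $a\ne\omega$ is settled and $\omega$ is not one of his remaining confirmers, then $\omega$ is above $a$.*

*(c) Suppose that the next voters $v_1,\dots,v_p$ have ballots after which every SPE elects someone they all confirm. Suppose also that for each $i>1$, once $v_1,\dots,v_{i-1}$ have cast these ballots, $v_i$ cannot win, and any possible winner confirmed by $v_i$ is confirmed by all of them. Then $\omega$ is $v_1$ or is confirmed by $v_1$.*

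*Proof.* A voter as in (a) already has the lowest outcome utility, so he must be maximizing his bonus. A potential increases only through a vote from a non-confirmer, which gives the second statement. In (b), all remaining confirmers of $a$ vote for him by (a). For (c), backward induction on $i=p,\dots,2$ shows that after the first $i-1$ of the given ballots, every SPE elects someone they all confirm. So $v_1$ can secure such an outcome. ∎

### 1.5 Main results and paper organization

Section 2 proves that $\underline{\mathcal R}=\overline{\mathcal R}=2$ for approval voting (Theorem 3). Section 3 proves that $\underline{\mathcal R}\ge5/4$ for plurality voting (Theorem 4). Section 4 treats the worst equilibrium of $k$-approval (Theorem 9). Section 5 lists what remains open.

## 2 The multiplicative ratio of approval voting

We extend Example 1 to a staircase of candidates, each of whom confirms all the more popular ones. Every supporter of the least popular candidate is disciplined by a different step of the staircase.

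**Theorem 3.** *For every $\ell\ge1$ there is a network in which, under approval voting, every SPE elects the same agent $w$, with $d(w)=\ell$ and $\Delta_{in}(G_{-E_w})=2\ell$. The same holds under $k$-approval for every $k\ge\ell+1$. Consequently, in approval voting $\underline{\mathcal R}=\overline{\mathcal R}=2$.*

*Proof.* The order of the agents is
$$v_1,\dots,v_\ell,\quad c_{\ell+1},c_\ell,\dots,c_0,\quad\text{fillers},$$
and $w=c_{\ell+1}$. The edges are as follows.

- Agent $v_i$ confirms $w$ and $c_0,\dots,c_{i-1}$.
- Agent $c_j$ confirms $c_0,\dots,c_{j-1}$.
- For $0\le j\le\ell$, agent $c_j$ has $j$ fillers.

Thus $d(c_j)=2\ell+1-j$ for $0\le j\le\ell+1$, and all other popularities are zero. In particular $d(w)=\ell$ and $\Delta_{in}(G_{-E_w})=2\ell$. Out-degrees are at most $\ell+1$, so a truthful ballot leaves all potentials unchanged.

*Claim.* Suppose that nobody has voted for an agent he does not confirm, and that the maximum potential is $P\ge2$. Let $j$ be the largest index with $\rho(c_j)\ge P-1$. If $c_j$ has not voted, and every $v_i$ who has not voted confirms him, then $c_j$ surely wins.

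We prove the claim by backward induction. Suppose first that it is the turn of $c_j$. By abstaining he lowers the potentials of $c_0,\dots,c_{j-1}$ to at most $P-1$. He is then settled and above everyone, so he wins.

Any earlier voter confirms $c_j$ and, by induction, gets him elected with a truthful ballot. Another ballot could be as good only if it elected the voter himself. A voter $v_i$ cannot win, since his potential is zero and $c_\ell$ has fillers. A voter $c_i$ with $i>j$ has potential at most $P-2$. If he won, all later voters except possibly his own fillers would be truthful. An agent of potential $P$ would then end with at least $P-1$ votes, a contradiction. So the voter is truthful, and the claim follows.

Let $H_i$ be the history in which each of $v_1,\dots,v_{i-1}$ has voted for $w$ alone. At $H_i$,
$$\rho(c_j)=2\ell+1-\max\{j,\,i-1\}.$$
We show by backward induction that $w$ surely wins from $H_i$. At $H_{\ell+1}$ we have $P=\ell+1$ and $\rho(w)=\ell$, so the claim applies.

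Let $i\le\ell$. The ballot $\{w\}$ gives $v_i$ utility $1/2+\epsilon^2$. He cannot win, and a ballot naming an unconfirmed agent has a negative bonus. His equilibrium ballot is therefore a nonempty set of confirmed agents, and it leads to a confirmed winner.

Suppose that this ballot contains one of $c_0,\dots,c_{i-1}$. Then the maximum potential stays at $2\ell+2-i$, and the index $j$ of the claim equals $i$. All of $v_{i+1},\dots,v_\ell$ confirm $c_i$, so $c_i$ surely wins. But $v_i$ does not confirm $c_i$. Hence his ballot is $\{w\}$, which completes the induction.

These networks have $\mathcal D(w)=\ell$ and $\mathcal R(w)=2$, so $\underline{\mathcal R}\ge2$. The bound $\overline{\mathcal R}\le2$ is from [2, Theorem 8], and its short proof is included in that of Theorem 9 below. ∎

## 3 The multiplicative ratio of plurality voting

Under plurality, a voter who confirms several agents has several truthful ballots. A lower bound on $\underline{\mathcal R}$ has to survive every way of choosing among them, and this calls for a different construction.

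**Theorem 4.** *For every even $K\ge2$ there is a network in which, under plurality voting, every SPE elects the same agent. He confirms nobody and has popularity $2K+30$, while another agent has popularity $5K/2+10$. Consequently, in plurality voting $\underline{\mathcal R}\ge5/4$.*

### 3.1 The network

The agents vote in two phases, the *campaign* and the *audit*. They are followed by two agents $z$ and $m$, who confirm nobody, and then by the fillers. The winner will be $c_0$, and the popular agent is $m$.

**The campaign.** First comes $c_0$, who forms round $0$. For $j=1,\dots,K$, round $j$ consists of $e_j,c_j,s_j,u_j$, in this order. A group $L$ of 20 agents closes the campaign. The agents $c_j,s_j,u_j$, including $c_0$, are the *contenders*.

- Agent $c_0$ confirms nobody.
- Agent $e_j$ confirms $c_j$ and all contenders of earlier rounds.
- For $j\ge1$, agent $c_j$ confirms $m$ and all contenders of earlier rounds.
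- Agent $s_j$ confirms $c_j$, and agent $u_j$ confirms $c_j$ and $s_j$.
- The members of $L$ confirm all contenders.

**Flags and tests.** With each round $j\ge1$ we associate four agents $a_j,b_j,f_j,g_j$, called its *flags*. They vote during the audit. Each contender has a collection of disjoint sets of flags, called his *tests*.

| Contender | Tests |
|---|---|
| $c_0$ | none |
| $c_j$ | $\{a_j\},\ \{b_j\}$ |
| $s_j$ | $\{a_j,b_j\},\ \{f_j\}$ |
| $u_j$ | $\{a_j\},\ \{b_j\},\ \{f_j\},\ \{g_j\}$ |

At a campaign history, a test *fails* if none of its flags has received a vote. Let $\mu(x)$ be the number of failing tests of $x$.

**The audit.** For each contender $x$ and each of his tests $T$ there is an agent $r(x,T)$, called a *rival* of $x$. The audit consists of blocks $0,\dots,K$. Block $0$ is a *panel* $P_0$ of 20 agents, followed by an agent $y_0$. Block $j\ge1$ is
$$r(c_j,\{a_j\}),\ \ r(c_j,\{b_j\}),\ \ q_j,\ \ \text{the rivals of }s_j\text{ and }u_j,\ \ P_j,\ \ t_j,\ \ a_j,b_j,f_j,g_j,$$
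where the panel $P_j$ has two members. The *posts* of block $j\ge1$ are $t_j$ and the four flags. The only post of block $0$ is $y_0$.

- The rival $r(x,T)$ confirms only $x$.
- Agent $q_j$ confirms $c_j$ and $r(c_j,\{a_j\})$.
- The members of $P_j$ confirm the posts of block $j$ and all rivals of later blocks.
- Agent $t_j$ confirms only $c_j$, and $y_0$ confirms nobody.
- A flag confirms the rivals $r(x,T)$ whose test $T$ contains him.

**Heights.** Put $N=2K+30$, and call $h(a)=\rho(a)-N$ the *height* of $a$. We add fillers to obtain the following initial heights.

| Agents | Initial height |
|---|---|
| $m$ | $K/2-20$ |
| $c_1,\dots,c_K$ | $1$ |
| the other contenders, all rivals, $y_0$ | $0$ |
| the other posts, $z$ | $-1$ |

This is possible because, before fillers are added, $m$ has $K$ confirmers and nobody has more than $2K+25$. All agents missing from the table have popularity zero.

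The agent $z$ is always settled, so an agent of height at most $-2$ cannot win. We say that such an agent is *out*. By Observation 2(a), an untruthful ballot on an equilibrium path is either the winner's own or lowers the winner's height. A path whose winner starts at height $\eta$ therefore contains at most $\eta+2$ untruthful ballots.

A campaign history is *regular* if $m$ has at most $K/2$ votes, no flag has more than one vote, and every untruthful ballot is a vote for a flag of the voter's own round.

**The idea.** The audit lets a contender win only if he has lost none of the votes he needs and passes all his tests. Initially $c_0$ is the leader. If $c_j$ votes for $m$, the leader is lost. Then $e_{j+1}$ and $c_{j+1}$ vote for $a_{j+1}$ and $b_{j+1}$, and the lead passes to $c_{j+1}$, whom $c_j$ does not confirm. While the leader is intact, truth bias keeps $e_{j+1}$ from starting such a takeover.

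The agent $s_j$ punishes any attempt to leave one of $a_j,b_j$ to a later voter. The agent $u_j$ stops $s_j$ from interfering with a completed takeover.

### 3.2 Analysis of the audit

Fix a contender $x$, and let $j$ be his round. Call a history after the campaign *tame* if:

- at least 18 members of $L$ voted for $x$;
- the agents $c_1,\dots,c_K$ gave $m$ at most $K/2+3$ votes; and
- at most six untruthful ballots named agents other than flags.

At a tame history, everyone except $x$, $z$, the posts and the rivals is out. Moreover, **once $P_0$ has voted, at most one rival is not out**, since any two rivals have together lost at least 20 votes and gained at most six. Lemmas 5 and 6 concern paths of tame histories. We check tameness where we apply them.

The *judges* of a post are the members of his block's panel. The judges of a rival $r(x',T)$ are the flags in $T$. In both cases the judges vote consecutively, and they are his last confirmers apart from fillers.

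**Lemma 5.** *Consider an equilibrium path in the audit with winner $\omega$, and a block $i$. Suppose that $\omega=x$, or that $i\ge j$ and $\omega$ belongs to a block before $i$. Then every post and rival of block $i$ has height at most $h(\omega)$ when his judges start to vote.*

A post's height cannot decrease before his panel votes, so for posts the bound also holds earlier on the path.

*Proof.* Take the last violation on the path, among all blocks satisfying the hypothesis. Let $v$ be the violating agent, and let $\eta=h(\omega)$ at that moment. The following agents then have height at most $\eta$:

- $x$, who is either $\omega$ or settled;
- $z$ and all posts and rivals whose judges have voted, since they are settled;
- all posts of later blocks, since the violation is the last one.

Suppose that the judges all vote for $v$. He is then settled at a height greater than $\eta$, so none of the listed agents can win.

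If $v$ is a post, the rivals of his block also have height at most $\eta$, again because the violation is the last one. So the winner is a post of this block or a rival of a later block. The panel confirms all of these, and its own members are out.

If $v$ is a rival, all other rivals are out, so $v$ wins. If he has two judges, the second cannot win once the first has voted for $v$. Indeed, this judge has height at most $\eta$, while $v$ precedes him and ends at height at least $\eta$.

In both cases Observation 2(c) shows that $\omega$ is the first judge or is confirmed by him. This contradicts the hypothesis on $\omega$. ∎

**Lemma 6.** *Consider an audit history no later than the start of block $j$. Suppose that no agent has greater height than $x$, and that every post whose panel has started voting has smaller height than $x$. Then no agent of a block before $j$ can win.*

*Proof.* Let $\eta=h(x)$, and suppose that such an agent $\omega$ wins. All confirmers of $x$ in the audit, except possibly $q_j$, have out-degree one and vote for $x$. Since $x$ precedes $\omega$, it follows that $x=c_j$, that $q_j$ does not vote for $x$, and that $\omega$ keeps height $\eta$ throughout. So the only possible untruthful ballot on the path is that of $\omega$.

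At the turn of $q_j$, the agent $\omega$ is settled. We claim that he is above everyone except $x$.

- For $z$ and the posts and rivals of blocks before $j$, this is Observation 2(b).
- For the remaining posts it follows from Lemma 5.
- The remaining rivals are out if $\omega$ is a rival. If $\omega$ is a post, his whole panel has voted for him, so these rivals have lost at least two votes and gained at most one.

If $q_j$ now votes for $x$, then $x$ is settled too, and he is above $\omega$. Hence $x$ surely wins, and $q_j$ has a profitable deviation. ∎

The next two lemmas are all that the campaign needs from the audit.

**Lemma 7.** *If a regular campaign ends with $h(x)=\mu(x)=0$, then $x$ surely wins.*

*Proof.* At most one member of $L$ failed to vote for $x$, and all heights are at most $0$. Each equilibrium path below adds at most two untruthful ballots, so all histories considered are tame. If $x=c_0$, he is settled and above everyone, and we are done.

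Let $j\ge1$, and suppose that some $\omega\ne x$ wins. By Lemma 6, $\omega$ is not in a block before $j$.

*Case 1: $\omega$ is not a rival of $x$.* If $x\ne c_j$, then $x$ is settled and above everyone, which contradicts Observation 2(b). So $x=c_j$. The agent $\omega$ votes after $q_j$ and is not confirmed by him.

If $\omega$ is a rival, he must keep height $0$, because $x$ ends at height at least $-1$. If he is not a rival, none of his confirmers precedes $q_j$. Either way, all audit ballots before that of $q_j$ are truthful.

By voting for $x$, the agent $q_j$ makes $x$ settled and above everyone. Apart from fillers, the only remaining confirmer of $x$ is $t_j$. His height is $-1$, so he cannot beat $x$ even by withholding his vote. Thus $q_j$ can secure $x$, a contradiction.

*Case 2: $\omega=r(x,T)$.* Choose a flag $y\in T$ that received a vote in the campaign, and consider the turn of $P_j$. Here $h(y)\ge0\ge h(\omega)$. The agent $x$ and the posts of earlier blocks are settled and precede $\omega$, so their heights are at most $-1$. By Observation 2(b) and Lemma 5, $z$ and the posts of later blocks have height at most $0$. The other rivals are out.

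Suppose that the panel votes for $y$. Then only $\omega$ or a post of block $j$ can win. If $\omega$ wins in this subgame, he has height $0$ throughout the audit, so no audit ballot except possibly his own is untruthful. The other posts of block $j$ then have height at most $0+1-2=-1$. But now $y$, at his turn, can abstain and be above everyone. He would therefore win himself, a contradiction.

So the panel can secure one of its own posts, which contradicts Observation 2(c). ∎

**Lemma 8.** *Let $H$ be a campaign history in which $x$ has voted. Suppose that $H$ is regular, or that it consists of a regular history followed by an arbitrary ballot of $x$. If $x$ wins on an equilibrium path from $H$, then $h(x)\ge\mu(x)$ at every campaign history of that path.*

*Proof.* On this path, a campaign vote for a flag can come only from a confirmer of $x$. It lowers $h(x)$ by one and $\mu(x)$ by at most one. So $h(x)-\mu(x)$ never increases, and it suffices to rule out $h(x)<\mu(x)$ at the start of the audit. Assume that this inequality holds there.

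The height of $x$ starts at no more than $1$, never increases, and ends at no less than $-1$. So at most two of his confirmers fail to vote for him, and the path is tame. By Lemma 5 and Observation 2(b), all posts and $z$ start the audit at height at most $h(x)$. Since $h(y_0)\ge0$, we get $h(x)\in\{0,1\}$, and hence $j\ge1$.

We now choose a failing test $T$. If $h(x)=0$, any failing test will do. If $h(x)=1$, then $x=c_j$ and both of his tests fail, and we take $T=\{a_j\}$. In this second case every campaign confirmer of $x$ voted for him, so $z$ and the posts of blocks $i\ge j$ have at most one vote each. In both cases:

- $z$ and the posts of blocks $i\ge j$ have height at most $0$;
- the flags in $T$ have height $-1$;
- at most two untruthful ballots named agents other than flags, so every rival has height between $0$ and $2$.

Put $r=r(x,T)$. We will show that $P_0$ can secure the election of $r$. By Observation 2(c), this contradicts the election of $x$. The subgames used below add at most one untruthful ballot of $r$ and three on an equilibrium path, so they are tame.

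Let $h(r)$ members of $P_0$ vote for $y_0$, and let the others vote for $r$. Then $r$ has height $0$ and all other rivals are out. Call a continuation up to the start of block $j$ *good* if all panel members in it vote for $r$ and all other voters are truthful. At a good history, every post whose panel has finished voting has height at most $-1$. We prove that $r$ surely wins from every good history.

*Step 1: the judges of $r$.* Consider a history in block $j$, after the ballot of $r$ and before those of $T$, with the following properties:

- $r$ has height $0$ and is above everyone;
- apart from fillers, his only remaining confirmers are the flags in $T$, which have height $-1$;
- if $|T|=2$, then $h(x)=-1$.

We claim that $r$ surely wins from there. Suppose that $\omega\ne r$ wins. If $|T|=1$, then $r$ ends at height at least $-1$. If $|T|=2$, then $x=s_j$ is settled at height $-1$. Either way $\omega\notin T$.

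Consider the moment when $T$ starts to vote. If $\omega$ is $z$ or a post of a later block, all intervening ballots were truthful, so no height has increased. Otherwise $\omega$ is settled, and he is above everyone except $r$ by Observation 2(b) and Lemma 5. In both cases the flags in $T$ elect $r$ by voting for him, and a second flag cannot win once the first has done so. This contradicts Observation 2(c).

*Step 2: a good history at the start of block $j$, with $r\ne r(c_j,\{a_j\})$.* Here $h(x)=0$. The voters who precede $r$ in the block are out, and everyone they confirm, except possibly $x$, is out. If $x$ does not win, they are truthful. If $x$ wins, Lemma 5 applied to $r$ shows that $x$ keeps height $0$ until $T$ votes, so they are truthful again. Now $r$ can abstain and win by Step 1.

*Step 3: a good history at the start of block $j$, with $r=r(c_j,\{a_j\})$.* Here $x=c_j$ and $r$ votes first. Let him vote for $t_j$ if $h(t_j)=-1$, and abstain otherwise. Then $h(t_j)=0$ and $h(x)\le0$. We show that $r$ now surely wins.

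By Lemma 5, $x$ can win only if he has height $0$ at the turn of $P_j$. So the next voter, who is out and confirms only $x$, votes for $x$ whether or not $x$ wins. Next, $q_j$ can elect $r$ by voting for him, by Step 1. The winner is therefore $r$ or $x$.

If it is $x$, then $q_j$ votes for $x$. At the turn of $P_j$ we then have $h(r)=-1$ and $h(x)=h(t_j)=0$. If the panel votes for $t_j$, he can abstain and be above everyone, so he surely wins. This contradicts Observation 2(c).

*Step 4: earlier good histories.* We use backward induction. By Lemma 6, the winner is not in a block before $j$. A voter outside the panels therefore cannot win, and he confirms only agents who are out. So he is truthful, and the history stays good. A panel member can secure $r$ by voting for him, so the winner is someone he confirms. The posts of his block are excluded by Lemma 6, and the other rivals are out. Hence $r$ wins. ∎

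### 3.3 Analysis of the campaign

*Proof of Theorem 4.* Say that a regular history is *led by* a contender $x$ of round $i$ if the following conditions hold.

1. The contender $x$ has voted and $h(x)=\mu(x)=0$. Every other contender who has voted satisfies $h<\mu$.
2. The flags of round $i$ with a vote consist of exactly one flag from each test of $x$. No flag of a later round has a vote, and no $e_j$ with $j>i$ has voted for $c_j$.
3. The agent $m$ has at most $i/2$ votes.

We prove by backward induction that $x$ surely wins from every history he leads. At the end of the campaign this is Lemma 7.

Otherwise, let $v$ be the next voter. If $v$ is a contender, condition 2 gives $h(v)=0$ and $\mu(v)\ge1$. Moreover, $\mu(v)=1$ only if $x=c_i$ and $v=s_i$.

*The voter $v$ cannot win.* This is clear if he is not a contender. If $\mu(v)\ge2$, it follows from Lemma 8, since his own ballot lowers $\mu(v)$ by at most one.

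It remains to consider $x=c_i$ and $v=s_i$. By Lemma 8, $s_i$ can win only by voting for $f_i$. But then $u_i$ can vote for $g_i$ and reach a history that he leads. By induction, $u_i$ wins instead.

*Suppose that $v$ does not confirm $x$.* Then $v$ is $s_j$ or $u_j$ for some $j>i$. By condition 1 and Lemma 8, nobody he confirms can win. So he is truthful, and the next history is still led by $x$.

*Suppose that $v$ confirms $x$.* A vote for $x$ preserves the lead, so by induction it elects $x$. Since $v$ cannot win, his equilibrium ballot must be truthful and must elect someone he confirms.

Assume that this ballot is not for $x$. The new history is regular. Indeed, if $v=c_j$ votes for $m$, then $m$ has at most $i/2+1\le(j+1)/2$ votes, and this gives at most $K/2$ votes because $K$ is even. Now every contender who has voted satisfies $h<\mu$, so none of them can win, by Lemma 8. Two possibilities remain.

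- *$v=e_j$ and the winner is $c_j$.* By Lemma 8, $e_j$ must vote for $c_j$, who must then vote for $a_j$ or $b_j$. Now $s_j$ can vote for $f_j$. This gives $h(c_j)=0<1=\mu(c_j)$, and the resulting history is led by $s_j$. So $s_j$ wins, a contradiction.

- *$v=c_j$ and the winner is $m$.* If $j=K$, then $h(m)\le-20$ and $m$ is out. If $j<K$, then $s_j$ and $u_j$ are truthful on the path. Let $e_{j+1}$ vote for $a_{j+1}$. Then $c_{j+1}$ can vote for $b_{j+1}$ and reach a history that he leads, since $m$ has at most $(j+1)/2$ votes. So $e_{j+1}$ can secure the election of $c_{j+1}$. He confirms $c_{j+1}$ and does not confirm $m$, a contradiction.

Hence $v$ votes for $x$, and the induction is complete.

By abstaining, $c_0$ creates a history that he leads, so he wins in every SPE. His popularity is $N=2K+30$, and that of $m$ is $N+K/2-20=5K/2+10$. As $K\to\infty$, the additive gap tends to infinity and the ratio tends to $5/4$. ∎

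## 4 Generalizing to $k$-approval

Let $\Phi(n,k)$ be the maximum of $\overline{\mathcal R}(G)$ under $k$-approval, over all networks with $n$ agents. This definition imposes no condition on the additive gap of the best equilibrium. The examples below have $\Delta_{in}\to\infty$, which is the alternative asymptotic regime suggested in [2].

**Theorem 9.** *For $1\le k\le n-1$,*
$$\Phi(n,k)\le2+\frac{n-2}{k}.$$
*If $n\to\infty$ and $k/n\to\alpha\in[0,1)$, then $\Phi(n,k)\to2+1/\alpha$, where $1/0=\infty$. In particular, $\Phi(n,k(n))$ is bounded if and only if $\liminf k(n)/n>0$.*

*Proof.* Fix an SPE with winner $w$, and an agent $m\ne w$. By Observation 2(a), nobody receives more than $d(w)$ votes. Among the confirmers of $m$ other than $w$, at most $d(w)$ confirm $w$, and at most $d(w)$ vote for $m$.

Each of the remaining confirmers is truthful and yet omits $m$. Under approval voting there are no such voters, which gives the bound $2$ of [2]. In general, each of them casts exactly $k$ votes, all for agents other than $w$ and $m$. So there are at most $(n-2)d(w)/k$ of them, and the upper bound follows.

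For the lower bound we refine the construction in Section 4 of [2]. Fix integers $\ell\ge2$ and $p\ge0$ with $p\alpha<\ell$. The order of the agents is
$$v_1,\dots,v_{\ell+p},\quad\text{two helpers},\quad w,\quad x_0,\dots,x_{\ell+p},\quad B,\quad\text{fillers}.$$
Each $x_i$ has $\ell+2$ fillers, and the set $B$ contains all the remaining $n-O(1)$ agents.

For large $n$ we have $k\le|B|$ and $pk\le\ell|B|$. Taking consecutive arcs in a cyclic order of $B$, we obtain $k$-element sets $B_{\ell+1},\dots,B_{\ell+p}\subseteq B$ that cover each agent at most $\ell$ times. The edges are as follows.

- Agent $v_i$ confirms $x_0,\dots,x_{i-1}$. He also confirms $w$ if $i\le\ell$, and the members of $B_i$ if $i>\ell$.
- Each helper confirms all other agents.

We prescribe the following play. Agent $v_i$ votes for $\{w\}$ if $i\le\ell$, and for $B_i$ otherwise. The helpers vote for $w$ and $k-1$ members of $B$. If $v_i$ is the first to deviate, every later $v_j$ casts a truthful ballot containing $x_i$, and the helpers vote for $x_i$ and $k-1$ members of $B$. At all other histories we choose ballots by backward induction.

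After the helpers have voted, every agent is settled. Without a deviation, $w$ has potential $\ell+2$ and is above everyone, so he wins. After a single deviation by $v_i$, the potential of $x_i$ is at least $\ell+4+\tau$, where $\tau=\ell+p-i$. All other potentials are at most $\ell+3+\tau$, so $x_i$ wins.

It remains to check that the prescribed ballots are optimal. The helpers and the punishing voters obtain a confirmed winner with a truthful ballot. They cannot win, because their potentials are at most $3$ while $x_0$ has $\ell+2\ge4$ fillers. A first deviation by $v_i$ elects $x_i$, whom he does not confirm. This is a loss if $i\le\ell$. If $i>\ell$ it is no gain, since his prescribed ballot is truthful. So the profile is an SPE.

Here $d(w)=\ell+2$ and $d(x_0)=2(\ell+2)+p$, so
$$\mathcal R(w)\ge2+\frac{p}{\ell+2}.$$
If $\alpha>0$, take $p=\lceil\ell/\alpha\rceil-1$ and let $\ell\to\infty$. If $\alpha=0$, let $p\to\infty$. ∎

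## 5 Discussion and open problems

**Plurality vs. approval**

Approval voting guarantees half of the maximum popularity in $G_{-E_w}$, and Theorem 3 shows that no choice of equilibrium improves this guarantee. Theorem 4 shows that a constant loss is unavoidable under plurality as well. Together with the upper bound of [2], it gives $5/4\le\underline{\mathcal R}\le2$.

Our construction stops at $5/4$ for two reasons. Only about half of the winner's supporters confirm $m$, and in a chain of takeovers every second one of these may still vote for $m$.

**Question 10.** What is the exact value of $\underline{\mathcal R}$ for plurality voting?

**Short ballots and nearly full ballots**

Theorem 3 uses ballots whose size grows with the additive gap. Theorem 4 relies on the fact that a vote for a flag uses up the whole ballot. Neither argument covers a fixed $k\ge2$.

At the other end, Theorem 9 does not give the exact limit when $k/n\to1$. Its formula tends to $3$ as $\alpha\to1$, whereas unrestricted approval has ratio $2$.

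**Question 11.** What is $\underline{\mathcal R}$ for $k$-approval with a fixed $k\ge2$? How does $\Phi(n,k)$ pass from $3$ to $2$ when $n-k=o(n)$?
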